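\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\Tr}{\mathrm{Tr}\,}

\begin{document}

\title{On the Relaxation Time of a Small System with Arbitrary Coupling to Its Environment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an $n$-level system $S$ coupled to a finite reservoir $R$. The Hamiltonian of $R$ and the interaction are time independent and otherwise arbitrary. Suppose that the equilibrium populations of $S$ are within $\varepsilon$ of those given by $\rho_S^{(c)}\sim\exp\{-\beta H_S\}$, when the levels of $H_S$ range over a cube with side of order $\beta^{-1}$. We show that for most points of the cube the populations then need a time at least of order $\hbar\beta/\varepsilon$ to relax from any state of bounded excess free energy. The constants do not depend on the reservoir or on the interaction. The order $1/\varepsilon$ is optimal, and the exceptional points cannot be dispensed with. We deduce this from an inequality valid for every finite quantum system: up to a time independent term, transition probabilities are bounded by the product of the time, the path centroid density, and a transmission factor whose integral over an applied bias is at most one. This is a quantum version, averaged over the bias, of the upper bound of classical transition state theory.
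\end{abstract}

\section{Introduction}

Let a small system $S$ and its environment $R$ have the joint Hamiltonian
\begin{equation}
H_{S\cup R}=H_S\otimes\mathbf 1_R+\mathbf 1_S\otimes H_R+V_{SR}. \label{Htot}
\end{equation}
If they are in equilibrium at inverse temperature $\beta$, the state of $S$ is
\begin{equation}
\rho_S=\mathrm{Tr}_R\,\rho_{S\cup R},\qquad \rho_{S\cup R}=e^{-\beta H_{S\cup R}}/\Tr e^{-\beta H_{S\cup R}}. \label{red}
\end{equation}
In applications one very often uses instead the Gibbs state of the isolated system,
\begin{equation}
\rho_S^{(c)}=e^{-\beta H_S}/\Tr e^{-\beta H_S}. \label{GD}
\end{equation}
The two states differ in general, and this matters, for instance, in the interpretation of work relations \cite{Ja}; see the review \cite{TMCA}. The usual justification of (\ref{GD}) is weak coupling \cite{Da}, and it has a price. For a coupling constant $g$ the error is typically of order $g^2$, while the relaxation time is of order $g^{-2}$.

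Lebowitz and Pastur \cite{LP} proposed another justification. They took $V_{SR}=\Sigma_S\otimes W/\sqrt N$, with $W$ an $N\times N$ Gaussian random matrix, and a reservoir whose density of states is a $J$-fold convolution. They found that $\rho_S\to\rho_S^{(c)}$ as $N\to\infty$ and then $J\to\infty$, for every $H_S$ and every $\Sigma_S$, however large. The underlying picture is that a rapidly fluctuating interaction leaves no trace on $S$ except the temperature. The dynamics was not considered there.

Their result raises a question which goes beyond their model. Can an environment of any kind keep $S$ in the state (\ref{GD}), for a whole range of $H_S$, and still exchange energy with it quickly? In classical mechanics it can. A particle attached by springs to a bath of oscillators has exactly the Gibbs distribution, whatever its confining potential and its friction \cite{Zw}.

We show that for quantum systems the answer is negative, and that the price paid at weak coupling is the least possible in order of magnitude. Let $H_R$ and $V_{SR}$ be arbitrary hermitian matrices. Assume that the populations in (\ref{red}) and (\ref{GD}) agree within $\varepsilon$ when the levels of $H_S$ vary over intervals of length of order $\beta^{-1}$. Then, for most positions of the levels, the equilibrium probability of a transition in time $t$ is at most
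\begin{equation}
\mathrm{const}\cdot\varepsilon\,(1+|t|/\hbar\beta)\qquad\text{for all }t, \label{lin}
\end{equation}
with a constant independent of $H_R$ and $V_{SR}$. A bound with $t^2$ in place of $|t|$ can be read off from the fluctuation-dissipation relation. The point of (\ref{lin}) is the linear growth. It is the growth predicted by the golden rule, obtained here with no smallness of $V_{SR}$ and no decay of correlations in $R$.

The closest model independent results that we know of are the Planckian bounds of Abiuso et al.\ \cite{Ab} and their extension to strong coupling by Jim\'enez-Rodr\'{\i}guez, Calsamiglia and Perarnau-Llobet \cite{JCP}. These works also require one environment to serve a family of system Hamiltonians. They allow arbitrary initial states (and in \cite{Ab} arbitrary driving), but their lower bound on the thermalization time never exceeds $\hbar\beta/2$. We assume a time independent environment and a bounded excess free energy, and obtain a bound which diverges as $1/\varepsilon$. Speed limits such as \cite{SS} involve the size of $V_{SR}$, which plays no role below.

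The bound (\ref{lin}) comes from an inequality related to an old problem of rate theory. In classical mechanics the equilibrium flux through a dividing surface is an upper bound for the transition rate \cite{Wi}. Gillan \cite{Gi} and Voth, Chandler and Miller \cite{VCM} proposed that in the quantum case one should use the density, at the dividing surface, of the centroid of the imaginary time path; see \cite{GC} for two-state systems. Their formula and its refinements are approximations, and are not upper bounds \cite{HA}. (For quantum bounds of a different kind see \cite{MP}.) We prove that the centroid density does bound the growth of transition probabilities, up to an explicit time independent term, provided that one averages over a bias conjugate to the reaction coordinate or omits a set of biases of small measure. This holds for every finite dimensional Hamiltonian.

We use the theorem of Stahl \cite{St}, formerly the Bessis-Moussa-Villani conjecture. The splitting of eigenvalues into two groups in Section 4 is taken from his proof (see also \cite{Er}). A manifestly positive formula for his measure, in terms of non-real eigenvalues, was found by Hein\"avaara \cite{He}. Continuing a parameter into the upper half-plane in order to control averages over it is familiar from sum rules in spectral theory \cite{DK,De}. What we add is a link between these objects and the thermal dynamics in real time.

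Section 2 introduces the quantities that we study, and Section 3 states and discusses the results. They are proved in Sections 4--6. The examples showing their optimality are in the Appendix.

\section{Model}

All Hilbert spaces are finite dimensional. We set $\hbar=\beta=1$, so that energies are measured in units of $\beta^{-1}$ and times in units of $\hbar\beta$. The letter $C$ denotes absolute constants, and $\|\cdot\|$ and $\|\cdot\|_2$ are the operator and the Hilbert-Schmidt norms.

It is convenient to forget at first the tensor product in (\ref{Htot}). Let $K$ and $X$ be hermitian matrices with $0\le X\le1$, and put
\begin{equation}
H_x=K+xX,\qquad Z(x)=\Tr e^{-H_x},\qquad \rho_x=e^{-H_x}/Z(x). \label{Hx}
\end{equation}
We call the real parameter $x$ the \textit{bias} and write $A(t)=e^{itH_x}Ae^{-itH_x}$. In the main example $K=H_{S\cup R}$ and $X$ is the projection on a level of $H_S$, so that $x$ is the shift of this level.

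We first describe the equilibrium quantities. By Theorems 1 and 2 of \cite{St}, there is a non-negative measure $\mu$ on $[0,1]$ such that
\begin{equation}
Z(z):=\Tr e^{-K-zX}=\int e^{-z\theta}\mu(d\theta),\qquad z\in\mathbb C. \label{BMV}
\end{equation}
Outside the spectrum of $X$ this measure has a bounded continuous density $m$. Set
\begin{equation}
\mu_x(d\theta)=e^{-x\theta}\mu(d\theta)/Z(x),\qquad m_x(\theta)=e^{-x\theta}m(\theta)/Z(x). \label{mux}
\end{equation}
In the language of path integrals, the probability measure $\mu_x$ is the distribution of the average of $X$ over imaginary time. Thus $m_x$ is the \textit{centroid density}.

Let now $X=P$ be an orthogonal projection, $P\ne0,1$, and let $Q=1-P$. The population $p(x)=\Tr\rho_xP=-Z'(x)/Z(x)$ is the mean of $\mu_x$, and $-p'(x)$ is its variance. Hence
\begin{equation}
\kappa(x):=\int\theta(1-\theta)\mu_x(d\theta)=p'(x)+p(x)(1-p(x)). \label{kap}
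\end{equation}
The Gibbs distribution (\ref{GD}) predicts that $p(x)=f(x+v)$ for a constant $v$, where
\[
f(E)=(1+e^{E})^{-1}.
\]
This is equivalent to $\kappa\equiv0$, so $\kappa$ measures the local deviation from that prediction.

Our dynamical quantity is the \textit{transition probability}
\begin{equation}
w_x(t)=\Tr\rho_x(P(t)-P)^2=\Tr P\rho_xP\,Q(t)+\Tr Q\rho_xQ\,P(t). \label{w}
\end{equation}
It is the probability that two measurements of $P$, made at times $0$ and $t$ on a system initially in equilibrium, give different results. Let $r_j$ be the eigenvalues of $\rho_x$, let $\omega_{jk}=\log(r_k/r_j)$ be the Bohr frequencies, and let $A_{jk}$ denote the entries of a matrix $A$ in an eigenbasis of $H_x$. Then
\[
w_x(t)=\sum_{j,k}(r_j+r_k)|P_{jk}|^2(1-\cos\omega_{jk}t),
\]
and the mean of $w_x$ over a time $\tau$ is
\begin{equation}
\overline w_x(\tau):=\frac1\tau\int_0^\infty e^{-t/\tau}w_x(t)dt=\sum_{j,k}(r_j+r_k)|P_{jk}|^2\frac{\omega_{jk}^2\tau^2}{1+\omega_{jk}^2\tau^2}. \label{wbar}
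\end{equation}
Since $1-\cos u\le\min\{u^2/2,2\}\le\frac52u^2/(1+u^2)$, the mean controls all earlier times:
\begin{equation}
w_x(t)\le\tfrac52\,\overline w_x(\tau),\qquad|t|\le\tau. \label{ww}
\end{equation}

\section{Results}

We call a continuous function $\chi(x,\tau)\ge0$ of $x\in\mathbb R$ and $\tau>0$ a \textit{transmission factor} if
\begin{align}
\int\chi(x,\tau)dx&\le1 &&\text{for all }\tau>0, \label{ca}\\
\big|\{x:\sup_{\tau>0}\chi(x,\tau)>M\}\big|&\le2/M &&\text{for all }M>0, \label{cb}\\
\min_{\tau\le\tau'\le2\tau}\chi(x,\tau')&\le2\tau &&\text{for all }x\text{ and }\tau>0. \label{cc}
\end{align}
Here $|\cdot|$ is the Lebesgue measure. Thus $\chi$ is bounded uniformly in time outside a small set of resonant biases.

Our first result is the transition state bound for a two-valued observable.

\medskip\noindent\textbf{I.} \textit{Let $K$ be a hermitian matrix, $X=P$ an orthogonal projection and $0<s<1$. There is a transmission factor $\chi$, depending on $K$, $P$ and $s$, such that for all real $x$ and all $\tau\ge1$}
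\begin{equation}
\min\{s,1-s\}\;\overline w_x(\tau)\le10\,\kappa(x)+2\pi(\tau+3)\,m_x(s)\,\chi(x,\tau). \label{R1}
\end{equation}
\textit{For $s=1/2$ the constant $2\pi$ cannot be decreased, even if $10$ and $3$ are replaced by larger absolute constants.}

\medskip\textbf{Remark.} One can eliminate $\chi$ by means of (\ref{ca}). For $s=1/2$ this gives
\[
\int Z(x)e^{x/2}\big(\tfrac12\overline w_x(\tau)-10\kappa(x)\big)_+dx\le2\pi(\tau+3)\,m(1/2),
\]
where $u_\pm=\max\{\pm u,0\}$. The term with $\kappa$ does not grow with time, and may be thought of as the contribution of virtual transitions. The growing term contains the centroid density at a single point $s$, which one is free to optimize as in the classical theory.

\medskip
The next result covers an arbitrary bounded reaction coordinate, at the cost of a larger constant. Transitions across the dividing point $s$ are now measured by
\begin{equation}
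c_x(t)=\Tr\rho_x^{1/2}(X-s)_-\,\rho_x^{1/2}(X(t)-s)_+\ge0. \label{css}
\end{equation}
This is the symmetrized correlation function of \cite{MST}, with each side weighted by its distance from $s$. The time independent term becomes
\begin{equation}
\kappa_s(x)=\Tr\rho_x|X-s|-\int|\theta-s|\,\mu_x(d\theta). \label{kaps}
\end{equation}
In the path integral picture only paths which visit both sides of $s$ contribute to it.

\medskip\noindent\textbf{II.} \textit{Let $K$ and $X$ be hermitian matrices, $0\le X\le1$, and suppose that $s\in(0,1)$ is not an eigenvalue of $X$. There is a transmission factor $\chi$, depending on $K$, $X$ and $s$, such that for all real $x$, all $\tau\ge1$ and $|t|\le\tau$}
\begin{equation}
c_x(t)\le64\Big(\kappa_s(x)+\frac5\tau+2\pi\tau\,m_x(s)\,\chi(x,\tau)\Big). \label{R2}
\end{equation}

Results I and II are proved in Sections 4 and 5.

\medskip
We now turn to the Gibbs distribution. For a projection $P\ne0,1$ define
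\begin{equation}
\varepsilon_P=\inf_{v\in\mathbb R}\max_{|x|\le1}|p(x)-f(x+v)|,\qquad
\Gamma_P=\sup_{t\ge0}\frac1{1+t}\int_{-1}^1w_x(t)dx. \label{eG}
\end{equation}
The first number is the error of the Gibbs distribution, after allowing for a constant shift of the level by the environment. The second is a transition rate averaged over the bias.

For the composite system (\ref{Htot}), fix arbitrary $H_R$ and $V_{SR}$ and an orthonormal basis of $\mathbb C^n$. Let $P_1,\dots,P_n$ be the projections on the basis vectors, and let
\[
H_S=\sum_{\alpha=1}^n\lambda_\alpha P_\alpha,\qquad\lambda=(\lambda_1,\dots,\lambda_n)\in\Lambda,
\]
where $\Lambda$ is a translate of $[-\delta,\delta]^n$ and $0<\delta\le1$. Our only assumption is that
\begin{equation}
\big|\Tr(\rho_S-\rho_S^{(c)})P_\alpha\big|\le\varepsilon\qquad\text{for all }\lambda\in\Lambda\text{ and all }\alpha. \label{hyp}
\end{equation}
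Denote by $w^{(\alpha)}(t)$ the transition probability (\ref{w}) for the projection $P_\alpha\otimes\mathbf 1_R$ and the Hamiltonian $H_{S\cup R}$.

\medskip\noindent\textbf{III.} (i) \textit{For every hermitian $K$ and every orthogonal projection $P\neq0,1$}
\begin{equation}
e^{-1}\varepsilon_P\le\Gamma_P\le C\varepsilon_P. \label{R3a}
\end{equation}

(ii) \textit{Assume (\ref{hyp}). For every $M\ge1$ there is a set $\Lambda_M\subset\Lambda$ with $|\Lambda_M|\ge(1-n/M)|\Lambda|$ such that for all $\alpha$ and all real $t$}
\begin{align}
w^{(\alpha)}(t)&\le CM\delta^{-2}\,\varepsilon\,(1+|t|), &&\lambda\in\Lambda_M, \label{R3b}\\
w^{(\alpha)}(t)&\le C\delta^{-1}\,\varepsilon\,(1+t^2), &&\lambda\in\Lambda. \label{R3c}
\end{align}

(iii) \textit{Assume (\ref{hyp}) with $\varepsilon>0$ and let $\lambda\in\Lambda_M$. Let $S\cup R$ start from any state $\varrho$ whose excess free energy $\Tr\varrho(\log\varrho-\log\rho_{S\cup R})$ is at most $D$. If at time $t$ the population of some level of $S$ differs from its initial value by at least $\Delta>0$, then}
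\begin{equation}
1+|t|\ge\frac{\delta^2e^{-(D+1)/\Delta}}{CM}\cdot\frac1\varepsilon. \label{R3d}
\end{equation}

The proof is given in Section 6.

\medskip\textbf{Remarks.} 1. By (i), the error of the Gibbs distribution and the mean transition rate in units of $1/\hbar\beta$ agree up to absolute constants, in any environment. The lower bound already comes from times of order one. It does not assert that $S$ approaches equilibrium.

2. In the usual relaxation experiment $\varrho$ is the equilibrium state of $S\cup R$ for another system Hamiltonian $H_S'$. Then one can take $D=2\|H_S-H_S'\|$, whatever the interaction. For the product of any state of $S$ with the Gibbs state of $H_R$ one can take $D=\log n+2\|H_S\|+2\|V_{SR}\|$.

3. The equilibrium populations are Lipschitz in $\lambda$ uniformly in $H_R$ and $V_{SR}$, so their pointwise convergence on $\Lambda$ implies uniform convergence. Hence (ii) remains true in any infinite reservoir limit in which the populations and the $w^{(\alpha)}(t)$ converge. It suffices to take the upper limit of the sets $\Lambda_M$.

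4. For the same reason, the canonical form of the theorem of \cite{LP} (the last remark of Section 3 there) says that (\ref{hyp}) holds in the random matrix model with $\varepsilon\to0$ as $N\to\infty$ and then $J\to\infty$. By (\ref{R3c}), all transition probabilities at fixed time vanish in this limit, however large $\Sigma_S$ is. Result III shows that no other choice of the ensemble or of the reservoir can avoid this.

\medskip
Finally, both time scales in (ii) occur.

\medskip\noindent\textbf{IV.} \textit{For $0<\varepsilon\le1$ and $L\ge1$ there is a coupling of a two-level system to a chain of $L$ spins such that the inequality in (\ref{hyp}) holds for all $\lambda\in\mathbb R^2$ and, with $x=\lambda_1-\lambda_2$ and $u\ge0$,}
\begin{align}
\lim_{\varepsilon\to0}\lim_{L\to\infty}w^{(1)}(u/\varepsilon)&=2f(x)(1-f(x))\big(1-e^{-u\sqrt{4-x^2}}\big),&&|x|<2, \label{R4a}\\
\lim_{\varepsilon\to0}w^{(1)}(u/\sqrt\varepsilon)&=\tfrac12\sin^2u,&&L=1,\ x=0. \label{R4b}
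\end{align}

The value $2f(1-f)$ corresponds to independent outcomes of the two measurements. Thus (\ref{R4a}) is complete relaxation on the time scale $1/\varepsilon$, and the order of (\ref{R3b}) cannot be improved. By (\ref{R4b}), the exceptional set is necessary and (\ref{R3c}) is optimal. The same example shows that it is not enough to assume (\ref{hyp}) at a single $\lambda$; see the Appendix.

\section{Transmission Factor}

Fix $K$, $X$ and $s$ as in Result II. This includes the setting of Result I. We give the bias an imaginary part, which will later be the inverse of the time. For $z=x+iy$ with $y>0$, write the eigenvalues of $K+zX$, counted with algebraic multiplicity, as
\[
E_j(z)=e_j+iy\theta_j,\qquad e_j,\theta_j\in\mathbb R.
\]
Each $\theta_j$ is the mean of $X$ in an eigenvector, so $0\le\theta_j\le1$. Introduce the measure
\begin{equation}
\nu_z=Z(x)^{-1}\sum_je^{-e_j}\delta_{\theta_j}. \label{nu}
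\end{equation}
By (\ref{BMV}),
\begin{equation}
\int e^{-iy\theta}\nu_z(d\theta)=\frac{Z(z)}{Z(x)}=\int e^{-iy\theta}\mu_x(d\theta). \label{same}
\end{equation}
Thus $\mu_x-\nu_z$ annihilates $\cos y\theta$ and $\sin y\theta$. In this section we prove that there is a transmission factor $\chi$ such that
\begin{equation}
\int\sin(y|\theta-s|)\,(\mu_x-\nu_z)(d\theta)=2\pi\,m_x(s)\,\chi(x,1/y). \label{key}
\end{equation}

Consider the continuous function
\[
\Phi(E)=e^{-\Re E}\sin|\Im E|,\qquad E\in\mathbb C.
\]
It equals $\mp\Im e^{-E}$ for $\pm\Im E\ge0$, so it is harmonic off the real axis. It vanishes on the axis and is non-negative near it. Hence $\Phi$ is subharmonic in the whole plane. For $\Im z\ge0$ put
\begin{equation}
U(z)=\int\Phi(z(\theta-s))\mu(d\theta)-\sum_j\Phi(E_j(z)-sz). \label{U}
\end{equation}
The left side of (\ref{key}) is then $e^{-sx}U(z)/Z(x)$.

The function $U$ is continuous, and it vanishes on the real axis, where the $E_j$ are real. The first term of (\ref{U}) is harmonic for $\Im z>0$, because it equals $\Im(F_--F_+)$ with the entire functions
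\[
F_\pm(z)=\int_{\pm(\theta-s)>0}e^{-z(\theta-s)}\mu(d\theta).
\]
Outside a finite set of points the eigenvalues $E_j(z)$ can be chosen locally analytic, so the sum in (\ref{U}) is subharmonic there. By continuity it is subharmonic at these points too. We conclude that $U$ is \textit{superharmonic} in the upper half-plane.

Next we find the behavior of $U$ at infinity. Let $B=X-s$, let $d>0$ be the distance from $0$ to the spectrum of $B$, and let $|z|>2\|K\|/d$. Since $zB$ is normal, every eigenvalue $E$ of $K+zB$ satisfies
\begin{equation}
|E-zb|\le\|K\| \label{BF}
\end{equation}
for some eigenvalue $b$ of $B$. The sign of $b$ is that of $\Re(E/z)$, and it divides the eigenvalues into two separated groups. Let $Z_\pm(z)$ be the sums of $e^{-E}$ over these groups. They are single valued analytic functions for $|z|>2\|K\|/d$. If $\psi$ is a unit eigenvector for $E$, then (\ref{BF}) gives $|(\psi,B\psi)-b|\le2\|K\|/|z|<d$. So for $y>0$ the number $\Im E=y(\psi,B\psi)$ has the sign of $b$, and the sum in (\ref{U}) equals $\Im(Z_--Z_+)$.

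Since $\mu$ has no atom at $s$, we have $F_++F_-=e^{sz}Z(z)=Z_++Z_-$. Therefore
\[
U=-2\,\Im\mathcal D,\qquad\mathcal D:=F_+-Z_+=Z_--F_-,
\]
for large $|z|$. By (\ref{BF}), the first expression for $\mathcal D$ is bounded for $\Re z\ge0$ and the second for $\Re z\le0$. Hence $\mathcal D$ is analytic at infinity. As $x\to+\infty$, the function $Z_+(x)$ decays exponentially, and $xF_+(x)\to m(s)$ because $m$ is continuous at $s$. Thus $\mathcal D(z)=m(s)/z+O(|z|^{-2})$, and
\begin{equation}
U(z)=2m(s)\,\frac{\Im z}{|z|^2}+O(|z|^{-2}),\qquad z\to\infty. \label{Uinf}
\end{equation}
In particular $U$ tends to zero at infinity, and the minimum principle gives $U\ge0$.

A bounded continuous superharmonic function in a half-plane dominates the Poisson integral of its boundary values. So for $y,Y>0$
\[
\pi Y\,U(iy+iY)\ge\int\frac{Y^2}{x^2+Y^2}\,U(x+iy)dx.
\]
Letting $Y\to\infty$ and using (\ref{Uinf}), we obtain
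\begin{equation}
\int U(x+iy)dx\le2\pi m(s). \label{Uint}
\end{equation}
If $m(s)=0$, then $U\equiv0$ and we take $\chi=0$. Otherwise we put
\begin{equation}
\chi(x,\tau)=U(x+i/\tau)/(2\pi m(s)). \label{chi}
\end{equation}
This gives (\ref{key}) and (\ref{ca}).

To prove (\ref{cb}) and (\ref{cc}) we compare $U$ with Green potentials, in the standard way. Let $\mathcal L$ be a finite union of closed segments in the open upper half-plane. Let $\sigma\ne0$ be a non-negative measure on $\mathcal L$ with bounded density with respect to length, and set
\[
\mathcal V(z)=\int\mathcal G(z,\zeta)\sigma(d\zeta),\qquad\mathcal G(z,\zeta)=\log\Big|\frac{z-\overline\zeta}{z-\zeta}\Big|.
\]
The function $\mathcal V$ is continuous, harmonic off $\mathcal L$, and vanishes on the real axis and at infinity. Also $Y\mathcal V(iY)\to2\int\Im\zeta\,d\sigma$ as $Y\to\infty$. The minimum principle in the complement of $\mathcal L$ gives $U\ge(\min_{\mathcal L}U/\max\mathcal V)\,\mathcal V$. Comparing with (\ref{Uinf}) we find
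\begin{equation}
\min_{\mathcal L}U\cdot\int\Im\zeta\,\sigma(d\zeta)\le m(s)\max\mathcal V. \label{comp}
\end{equation}

Let $\mathcal F$ be a compact subset of the open set in (\ref{cb}). We can cover $\mathcal F$ by finitely many closed intervals $I_k$ with disjoint interiors, and choose $\eta_k>0$, so that $U\ge2\pi m(s)M$ on the segments $I_k+i\eta_k$. Let $\sigma$ have density $1/\eta_k$ on the $k$th segment. Then $\int\Im\zeta\,d\sigma\ge|\mathcal F|$, and
\[
\mathcal V(z)\le\int\sup_{\eta>0}\eta^{-1}\mathcal G(z,\xi+i\eta)\,d\xi.
\]
By translation and dilation the last integral does not depend on $z$. For $z=i$ we have
\[
\eta^{-1}\mathcal G(i,\xi+i\eta)=\frac1\eta\int_{|1-\eta|}^{1+\eta}\frac{u\,du}{\xi^2+u^2}\le2\min\{\xi^{-2},|\xi|^{-1/2}\}.
\]
The first bound follows by dropping $u^2$ in the denominator. The second follows from $\xi^2+u^2\ge\sqrt2|\xi|^{1/2}u^{3/2}$ and $\sqrt{1+\eta}-\sqrt{|1-\eta|}\le\sqrt2\,\eta$. Hence $\mathcal V\le12$, and (\ref{comp}) yields $|\mathcal F|\le12/(2\pi M)<2/M$. This proves (\ref{cb}).

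For (\ref{cc}), put $\eta=1/\tau$ and let $\sigma$ be the length on the segment $\{x+iu:\eta/2\le u\le\eta\}$. Then $\int\Im\zeta\,d\sigma=3\eta^2/8$. Moreover
\[
\mathcal G(z,x+iu)\le\log\Big(1+\frac{2\eta}{|\Im z-u|}\Big)\le\Big(\frac{2\eta}{|\Im z-u|}\Big)^{1/2},
\]
so $\mathcal V\le2\int_0^{\eta/4}(2\eta/u)^{1/2}du<3\eta$. By (\ref{comp}), the minimum of $U$ on the segment is at most $8m(s)\tau$. This implies (\ref{cc}).

\section{Transition Probabilities}

We prove here the inequalities (\ref{R1}) and (\ref{R2}). Fix $x$ and $\tau\ge1$. Put $y=1/\tau\le1$, $z=x+iy$, and $\nu=\nu_z$.

By Schur's theorem there is an orthonormal basis $\{\psi_j\}$ in which $K+zX=H_x+iyX$ is upper triangular, with the eigenvalues ordered so that $\theta_1\ge\theta_2\ge\dots$. Taking the real and imaginary parts of the diagonal entries, we get
\begin{equation}
(\psi_j,H_x\psi_j)=e_j,\qquad(\psi_j,X\psi_j)=\theta_j. \label{diag}
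\end{equation}
We need two properties of this basis.

The first is that it provides slowly varying projections. Let $\Pi$ be the orthogonal projection on the span of those $\psi_j$ for which $\theta_j$ exceeds a given threshold, and let $\Pi^\perp=1-\Pi$. This span is invariant under $H_x+iyX$, so $\Pi^\perp H_x\Pi=-iy\,\Pi^\perp X\Pi$. Together with the adjoint relation this gives
\begin{equation}
i[H_x,\Pi]=yO,\qquad O:=\Pi^\perp X\Pi+\Pi X\Pi^\perp. \label{slow}
\end{equation}

The second is that it nearly diagonalizes the equilibrium state. Put
\[
\Omega=\rho_x^{1/2},\qquad\Omega_0=Z(x)^{-1/2}\sum_je^{-e_j/2}|\psi_j\rangle\langle\psi_j|.
\]
Then $\Omega_0$ commutes with $\Pi$, and $\|\Omega_0\|_2^2=\nu([0,1])$. By (\ref{diag}) and Jensen's inequality, $(\psi_j,e^{-H_x/2}\psi_j)\ge e^{-e_j/2}$. Thus $\Tr\Omega\Omega_0\ge\nu([0,1])$, and
\[
\|\Omega-\Omega_0\|_2^2\le1-\nu([0,1]).
\]
In particular $\|\Omega_0\|_2\le1$. The function $\varphi(\theta)=\cos(y(\theta-1/2))/\cos(y/2)$ is concave on $[0,1]$. It equals $1$ at both ends, with slopes $\pm y\tan(y/2)$. Hence $1\le\varphi\le1+y^2\min\{\theta,1-\theta\}$. By (\ref{same}), $\int\varphi\,d\nu=\int\varphi\,d\mu_x\ge1$, and therefore
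\begin{equation}
\|\Omega-\Omega_0\|_2^2\le y^2\ell\le y^2,\qquad\ell:=\int\min\{\theta,1-\theta\}\,\nu(d\theta). \label{close}
\end{equation}

\medskip\textit{Proof of (\ref{R1}).} Let $X=P$ and take the threshold $1/2$. Set $A=\Pi^\perp P\Pi^\perp$. Since $\Pi P\Pi\le\Pi$, we have $O\ge P-\Pi-A$. Then (\ref{slow}) implies the matrix inequality
\[
\frac d{dt}\big(e^{yt}\Pi(t)\big)\ge ye^{yt}\big(P(t)-A(t)\big).
\]
We integrate it over $t<0$ and take the trace with $\Omega Q\Omega$. Since $0\le\Omega Q\Omega\le\rho_x$, $A\ge0$ and $\rho_x$ is stationary, we obtain
\begin{equation}
\int_{-\infty}^0ye^{yt}\,\Tr\Omega Q\Omega P(t)\,dt\le\|Q\Omega\Pi\|_2^2+\|P\Pi^\perp\Omega\|_2^2. \label{abel}
\end{equation}
Because $P^2=P$, the left side equals
\[
\sum_{j,k}|P_{jk}|^2\Big(\frac{r_j+r_k}2-\frac{\sqrt{r_jr_k}}{1+\omega_{jk}^2\tau^2}\Big),
\]
which is at least $\overline w_x(\tau)/2$ by (\ref{wbar}).

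If $\Omega$ is replaced by $\Omega_0$, the right side of (\ref{abel}) becomes exactly $\ell$, by (\ref{diag}). If $\Omega$ is replaced by the hermitian matrix $\Omega-\Omega_0$, it is at most
\[
\|(\Omega-\Omega_0)\Pi\|_2^2+\|\Pi^\perp(\Omega-\Omega_0)\|_2^2=\|\Omega-\Omega_0\|_2^2.
\]
The triangle inequality and (\ref{close}) now give
\begin{equation}
\overline w_x(\tau)\le2(1+y)^2\ell. \label{wl}
\end{equation}

It remains to estimate $\ell$. Write $\theta_<=\min\{\theta,s\}$, $\theta_>=\max\{\theta,s\}$, and
\[
G(\theta)=\frac{\sin(y\theta_<)\sin(y(1-\theta_>))}{y\sin y},\qquad G_0(\theta)=\theta_<(1-\theta_>).
\]
The addition formula for the sine shows that, on both sides of $s$,
\[
2yG(\theta)+\sin(y|\theta-s|)=\frac{\sin(y\theta)\sin(y(1-s))+\sin(ys)\sin(y(1-\theta))}{\sin y}.
\]
By (\ref{same}), the right side is annihilated by $\mu_x-\nu$. Hence (\ref{key}) becomes
\begin{equation}
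\int G\,d\nu=\int G\,d\mu_x+\pi\tau\,m_x(s)\chi(x,\tau). \label{Gid}
\end{equation}
The difference $G-G_0$ is continuously differentiable, vanishes at $0$ and $1$, and has second derivative $-y^2G\le0$. So $G\ge G_0$. Also $G\le G_0\,y/\sin y\le\frac54G_0$. Finally,
\[
\min\{s,1-s\}\min\{\theta,1-\theta\}\le G_0(\theta)\le\theta(1-\theta).
\]
Thus (\ref{Gid}) implies
\[
\min\{s,1-s\}\,\ell\le\tfrac54\kappa(x)+\pi\tau\,m_x(s)\chi(x,\tau).
\]
We insert this in (\ref{wl}) and use $(1+y)^2\le4$ and $(1+y)^2\tau\le\tau+3$. This proves (\ref{R1}). The optimality of $2\pi$ is shown in the Appendix.

\medskip\textit{Proof of (\ref{R2}).} Now $X$ is arbitrary and the threshold is $s$. Write $B=X-s=B_+-B_-$ and
\[
a^2=\|B_-^{1/2}\Pi\Omega_0\|_2^2+\|B_+^{1/2}\Pi^\perp\Omega_0\|_2^2.
\]
Since $2B_\pm=|B|\pm B$, relation (\ref{diag}) gives
\[
2a^2=\Tr\Omega_0^2|B|-\int|\theta-s|\,d\nu.
\]
By (\ref{close}), $\Tr\Omega_0^2|B|\le\Tr\rho_x|B|+2y$. By (\ref{key}) and the inequalities $u-u^3/6\le\sin u\le u$ for $u\geq0$,
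\[
\int|\theta-s|\,d\nu\ge\int|\theta-s|\,d\mu_x-y^2/6-2\pi\tau\,m_x(s)\chi(x,\tau).
\]
Hence the number $b=a+y$ satisfies
\begin{equation}
b^2\le2a^2+2y^2\le\kappa_s(x)+5y+2\pi\tau\,m_x(s)\chi(x,\tau). \label{b}
\end{equation}
Using (\ref{close}) again, and the commutativity of $\Omega_0$ and $\Pi$, we see that each of the four norms
\begin{equation}
\|B_-^{1/2}\Pi\Omega\|_2,\quad\|B_-^{1/2}\Omega\Pi\|_2,\quad\|B_+^{1/2}\Pi^\perp\Omega\|_2,\quad\|B_+^{1/2}\Omega\Pi^\perp\|_2 \label{four}
\end{equation}
is at most $b$.

Define a norm $\mathcal N$ on matrices by $\mathcal N(Y)^2=\sum_{j,k}\min\{r_j,r_k\}|Y_{jk}|^2$. It satisfies
\[
\mathcal N(Y)=\mathcal N(Y^*)\le\min\{\|\Omega Y\|_2,\|Y\Omega\|_2\}.
\]
In the definition (\ref{slow}) of $O$ we may replace $X$ by $B$. Since $\|B_\pm\|\le1$, we get
\[
\mathcal N(O)\le2\|\Omega\Pi^\perp B_+\Pi\|_2+2\|\Pi^\perp B_-\Pi\Omega\|_2\le4b.
\]
Now let $|t|\le\tau$ and consider
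\[
\|\Omega(\Pi(t)-\Pi)\|_2^2=\sum_{j,k}\frac{r_j+r_k}2\,|\Pi_{jk}|^2\,|e^{i\omega_{jk}t}-1|^2.
\]
By (\ref{slow}), $|\omega_{jk}\Pi_{jk}|=y|O_{jk}|$. In the terms with $|\omega_{jk}|\le1$ we use $(r_j+r_k)/2\le2\min\{r_j,r_k\}$ and $|e^{i\omega t}-1|\le|\omega|\tau$. In the other terms we use $|e^{i\omega t}-1|\le2|\omega|$. As $\|O\|\le1$, this gives
\begin{equation}
\|\Omega(\Pi(t)-\Pi)\|_2^2\le2\mathcal N(O)^2+4y^2\,\Tr\rho_xO^2\le36\,b^2. \label{Pit}
\end{equation}
Finally, $c_x(t)^{1/2}=\|B_+^{1/2}(t)\,\Omega\,B_-^{1/2}\|_2$. Substitute here
\[
\Omega=\Omega\Pi+\Omega\Pi^\perp(t)+\Omega(\Pi(t)-\Pi).
\]
By (\ref{four}), (\ref{Pit}) and the stationarity of $\Omega$, the three terms contribute at most $b$, $b$ and $6b$. Thus $c_x(t)\le64b^2$, and (\ref{b}) yields (\ref{R2}).

\section{Gibbs Distribution and Relaxation Time}

In this section we prove Result III. We start in the setting of Result I, and suppose that for some real $v$ and some $0<\delta\le1$
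\begin{equation}
|p(x)-f(x+v)|\le\varepsilon,\qquad|x|\le\delta. \label{line}
\end{equation}
Integrating $p=-(\log Z)'$, we get
\[
Z(\pm\delta)/Z(0)\ge e^{-\varepsilon\delta}\big(1-f(v)+f(v)e^{\mp\delta}\big).
\]
Therefore, by (\ref{BMV}),
\begin{align*}
\int(1-e^{-\delta\theta})(1-e^{-\delta(1-\theta)})\,\mu_0(d\theta)&=1+e^{-\delta}-\frac{Z(\delta)+e^{-\delta}Z(-\delta)}{Z(0)}\\
&\le(1+e^{-\delta})(1-e^{-\varepsilon\delta})\le2\varepsilon\delta.
\end{align*}
The integrand is at least $\delta^2\theta(1-\theta)/4$, and $\mu_0$ is non-negative. Hence
\begin{equation}
\kappa(0)\le8\varepsilon/\delta. \label{k0}
\end{equation}
Since $\theta(1-\theta)\ge2/9$ on $[1/3,2/3]$, there is a point $s$ of this interval at which $m_0(s)\le14\kappa(0)$. For $|x|\le1$ we have $\mu_x\le e\mu_0$ by (\ref{mux}), so that $\kappa(x)\le e\kappa(0)$ and $m_x(s)\le e\,m_0(s)$. Result I with this $s$, together with (\ref{ww}) and (\ref{k0}), gives
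\begin{equation}
w_x(t)\le C\,\frac\varepsilon\delta\,\big(1+\tau\chi(x,\tau)\big),\qquad|x|\le1,\quad\tau\ge1+|t|. \label{main}
\end{equation}

\medskip(i) Take $\delta=1$, any $\varepsilon>\varepsilon_P$ and $\tau=1+|t|$ in (\ref{main}), and integrate over $|x|\le1$ using (\ref{ca}). This proves $\Gamma_P\le C\varepsilon_P$.

For the converse we use the Duhamel formula $Z''/Z=\int_0^1\Tr\rho_x^uP\rho_x^{1-u}P\,du$. It gives the familiar relation
\[
\kappa(x)=p(x)-\frac{Z''(x)}{Z(x)}=\sum_{j,k}\frac{r_j+r_k}2|P_{jk}|^2\Big(1-\frac{\tanh(\omega_{jk}/2)}{\omega_{jk}/2}\Big).
\]
As $u^{-1}\tanh u\ge(1+u^2)^{-1}$, comparison with (\ref{wbar}) shows that $\kappa(x)\le\overline w_x(1)/2$. Hence
\[
\int_{-1}^1\kappa(x)dx\le\frac{\Gamma_P}2\int_0^\infty e^{-t}(1+t)dt=\Gamma_P.
\]
Choose $v$ so that $f(v)=p(0)$, and let $q(x)=f(x+v)$. Then $q'=-q(1-q)$, and (\ref{kap}) gives $|(p-q)'|\le|p-q|+\kappa$. By Gronwall's inequality, $|p-q|\le e\Gamma_P$ on $[-1,1]$. This completes the proof of (\ref{R3a}).

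\medskip(ii) Fix $\alpha$ and all the coordinates of $\lambda$ except $\lambda_\alpha$. On the resulting segment of $\Lambda$ we have $H_{S\cup R}=K+xP$, where $P=P_\alpha\otimes\mathbf 1_R$, $|x|\le\delta$, and $K$ is the Hamiltonian at the midpoint. Moreover $\Tr\rho_S^{(c)}P_\alpha=f(x+v)$ for a constant $v$ (the case $n=1$ is trivial). So (\ref{hyp}) implies (\ref{line}), and hence (\ref{main}).

By (\ref{cb}), we have $\sup_\tau\chi(x,\tau)\le M/\delta$ outside a set of measure at most $2\delta/M$, which is a fraction $1/M$ of the segment. For such $x$, the bound (\ref{main}) with $\tau=1+|t|$ gives (\ref{R3b}) for this $\alpha$ and all $t$. The set of $\lambda\in\Lambda$ where (\ref{R3b}) fails for this $\alpha$ and some $t$ is relatively open, and by Fubini's theorem its volume is at most $|\Lambda|/M$. Removing these $n$ sets, we obtain $\Lambda_M$.

For an arbitrary $x$, property (\ref{cc}) provides $\tau\in[1+|t|,2+2|t|]$ with $\chi(x,\tau)\le2+2|t|$. With this $\tau$, the bound (\ref{main}) gives (\ref{R3c}).

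\medskip(iii) Let $P=P_\alpha\otimes\mathbf 1_R$ correspond to the level in question. Let $Y=\pm(P(t)-P)$, with the sign chosen so that $\Tr\varrho Y\ge\Delta$. Write $\rho=\rho_{S\cup R}$ and $u=(D+1)/\Delta$. We have $\Tr\rho Y=0$ and $\Tr\rho Y^2=w^{(\alpha)}(t)$. Since $\|Y\|\le1$, we also have $e^{uY}\le1+uY+e^uY^2$. The Gibbs variational principle and the Golden-Thompson inequality give
\[
D+1\le u\,\Tr\varrho Y\le D+\log\Tr e^{\log\rho+uY}\le D+\log\Tr\rho\,e^{uY}\le D+e^uw^{(\alpha)}(t).
\]
Thus $w^{(\alpha)}(t)\ge e^{-u}$, and (\ref{R3d}) follows from (\ref{R3b}).

\section*{Appendix}

(i) \textit{Optimality of the constant in (\ref{R1}).} Take
\[
K=\begin{pmatrix}0&g\\g&0\end{pmatrix},\qquad P=\begin{pmatrix}1&0\\0&0\end{pmatrix}.
\]
By (\ref{wbar}), $\overline w_x(\tau)=2g^2\tau^2/(1+(x^2+4g^2)\tau^2)$. The Dyson expansion of $Z$ shows that $\mu$ consists of unit atoms at $0$ and $1$ and of the density
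\[
m(\theta)=\sum_{k\ge1}\frac{g^{2k}(\theta(1-\theta))^{k-1}}{k!\,(k-1)!}=g^2+O(g^4).
\]
So $\kappa(x)=O(g^2)$ and $m_x(1/2)\le g^2/2+O(g^4)$ as $g\to0$, uniformly in $|x|\le1$. Suppose that (\ref{R1}) holds for $s=1/2$ with a constant $c$ in place of $2\pi$, and with any absolute constants in place of $10$ and $3$. Integrate over $|x|\le1$ using (\ref{ca}), divide by $g^2/2$ and let $g\to0$. The result is $4\tau\arctan\tau\le c\tau+O(1)$ as $\tau\to\infty$. Hence $c\ge2\pi$.

\bigskip(ii) \textit{Proof of Result IV.} We use the well known resonant level model. Consider the XX chain on the sites $0,1,\dots,L$, with the site $0$ playing the role of $S$. After the Jordan-Wigner transformation its Hamiltonian is $\lambda_2+\sum_{j,k}h_{jk}a_j^*a_k$, and $P_1=a_0^*a_0$. We choose the real symmetric matrix $h$ whose entries on and above the diagonal vanish except for
\[
h_{00}=x,\qquad h_{01}=\sqrt\varepsilon,\qquad h_{k,k+1}=1\quad(1\le k<L).
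\]
Let $\sigma$ be the spectral measure of $h$ at the site $0$. By Wick's theorem, $p=\int f\,d\sigma$ and
\[
w^{(1)}(t)=2p(1-p)-2\Re\Big(\int f(E)e^{iEt}\sigma(dE)\int(1-f(E))e^{-iEt}\sigma(dE)\Big).
\]
The measure $\sigma$ has mean $x$ and variance $\varepsilon$, and $|f''|\le1$. Hence $|p-f(x)|\le\varepsilon$ for all $x$ and $L$, which is the inequality in (\ref{hyp}).

For $L=1$ and $x=0$ we have $\sigma=(\delta_{\sqrt\varepsilon}+\delta_{-\sqrt\varepsilon})/2$, and (\ref{R4b}) follows.

As $L\to\infty$, $\sigma$ converges weakly to the spectral measure of the half-infinite matrix. Its density on $(-2,2)$ is
\[
\frac1\pi\,\frac{\varepsilon\gamma(E)}{(E-x-\varepsilon E/2)^2+\varepsilon^2\gamma(E)^2},\qquad\gamma(E)=\sqrt{1-E^2/4}.
\]
Let $|x|<2$ and $\varepsilon\to0$. The density of the variable $(E-x)/\varepsilon$ converges pointwise to the Cauchy density with center $x/2$ and half-width $\gamma(x)$. Since the limit has mass one, the distributions converge in total variation. The product of the two integrals above, at $t=u/\varepsilon$, therefore tends to $f(x)(1-f(x))e^{-2\gamma(x)u}$. This is (\ref{R4a}).

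Finally, take $\varepsilon=1$ and $x=0$. Then $\sigma$ is even, so $p=1/2$ exactly, as (\ref{GD}) requires. For $L\to\infty$ the measure $\sigma$ becomes the semicircle law, and $w^{(1)}(t)\to1/2$ as $t\to\infty$ by the Riemann-Lebesgue lemma. Thus the exact validity of the Gibbs distribution for a single $H_S$ is compatible with relaxation in a time of order one.

\end{document}
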